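# Tree Partitioning with Polynomially Bounded Capacity Has Worst-Case Extension Complexity Θ(nr log r)

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the size of exact linear formulations for partitioning an $n$-vertex tree with positive integer weights into connected clusters of weight at most $r$. Papazaharias and Walteros derived such a formulation, of size $O(nr^2)$, from dynamic programming. We determine how far this size can be reduced. When $r\ge2$ is bounded by a fixed polynomial in $n$, the worst-case extension complexity is $\Theta(nr\log r)$. More precisely, it is $\Theta(nr\min\{d,\log r\})$ over trees of height at most $d$, for $d\ge4$. The upper bound follows from known dynamic programming techniques. The main contribution is the unconditional lower bound, which exceeds the $O(nr)$ size that suffices for every knapsack polytope. Its proof uses random dilations of the weights to construct faces of the polytope, and shows that an inequality of a formulation cannot be shared effectively among the levels of the tree. For unit weights and $2\le r<n/3$, the logarithm disappears and the answer is $\Theta(nr)$.

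**Keywords:** graph partitioning, extended formulations, dynamic programming, rectangle covering.

## 1 Introduction and Motivation

The capacitated graph partitioning problem asks for a cheapest set of edges whose removal leaves no component of weight greater than a bound $r$. Papazaharias and Walteros [10] showed that several integer programs for this problem draw their strength from inequalities supported on subtrees. This led them to the *tree dynamic program formulation* (TDP), a linear program that is exact on trees and serves as a cut generator on general graphs.

TDP has $O(nr^2)$ variables and constraints, and its authors identify the dependence on $r$ as an obstacle to its use. Any other exact formulation could replace it in the cut generator. We therefore ask how small such a formulation can be, whether or not it comes from dynamic programming. We concentrate on the range where TDP is compact, that is, where $r$ is polynomially bounded in $n$.

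### 1.1 Related Work

Lukes [8] solved the problem on trees in $O(nr^2)$ time. Johnson and Niemi [6] introduced left-right dynamic programming, which solves the rooted tree knapsack problem in $O(nr)$ time, and adapted it to tree partitioning. Kumabe, Maehara, and Sin'ya [7] combined that technique with heavy paths to solve the knapsack problems of all rooted subtrees in $O(nr\log n)$ time. Martin, Rardin, and Campbell [9] showed how to convert dynamic programs into linear programs. Our upper bounds are routine combinations of these ideas.

The closest lower bounds that we know concern knapsack polytopes, which correspond to stars. Pokutta and Van Vyve [13] proved a bound of $2^{\Omega(\sqrt n)}$ for $n$ items. The results of Göös, Jain, and Watson [5] raise it to $2^{\Omega(n/\log n)}$, and Pelleriti and Pokutta [11] recently obtained $2^{\Omega(n)}$. These instances have superpolynomial capacities. Moreover, no bound for a knapsack polytope can exceed $O(nr)$, so none can decide whether the logarithm introduced by heavy paths is necessary. Conditional running-time bounds based on $(\min,+)$-convolution [1] do not resolve logarithmic factors either.

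Our proof uses the rectangle covering bound of Yannakakis [15] in its fractional form; see [3] for background. The arguments of Fiorini et al. [4] also rest on rectangle coverings. The closest precedent for our use of them is the $\Omega(n^2\log n)$ bound of Pelleriti and Pokutta [12] for the spanning tree polytope, where a rectangle likewise captures bounded mass across logarithmically many scales. Our faces are built differently, by extending the random dilation that Erdős [2] used to find sum-free subsets.

### 1.2 Our Contributions

We prove matching upper and lower bounds, summarized in Table 1. For general weights and polynomially bounded $r$, the size bound of TDP can be improved by a factor of order $r/\log r$ and, in the worst case, by no more. The hard trees have up to $\Theta(\log r)$ levels. All levels use the same items, yet each one adds the full cost $\Omega(nr)$ of a knapsack formulation.

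Table 1: Worst-case extension complexity. Lower-bound constants may depend on the fixed exponent $\kappa$.

| Trees | Range | Order |
|---|---|---|
| general weights | $2\le r\le n^\kappa$ | $\Theta(nr\log r)$ |
| general weights, height at most $d$ | $2\le r\le n^\kappa$, $d\ge4$ | $\Theta(nr\min\{d,\log r\})$ |
| unit weights | $2\le r<n/3$ | $\Theta(nr)$ |

Section 2 states the main theorem and the covering argument. Section 3 proves the upper bounds. Section 4 constructs a random labeling of the integers, which Section 5 uses to prove the lower bounds. Section 6 concludes.

## 2 Notation and Background

Let $T=(V,E)$ be a tree with $n\ge2$ vertices and integer weights $1\le w_i\le r$. It has *height at most $d$* if some root is within $d$ edges of every vertex. A set $S\subseteq E$ is *feasible* if every component of $(V,E\setminus S)$ has weight at most $r$. We write $\mathbf y^S$ for its incidence vector and define
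$$\mathscr P(T,r)=\operatorname{conv}\{\mathbf y^S \mid S\text{ is feasible}\}.$$
The *extension complexity* $\operatorname{xc}(\mathscr P)$ is the least number of inequalities describing a polyhedron that has $\mathscr P$ as an affine image. Equations are not counted. We write $[s]=\{1,\dots,s\}$ and $v(I)=\sum_{i\in I}v_i$. Logarithms are binary unless a base is given.

**Theorem 1.** *Let $n,r\ge2$ be integers.*

*(1) Every weighted $n$-vertex tree of height at most $d$ satisfies $\operatorname{xc}(\mathscr P(T,r))=O(nr\min\{d,\log r\})$. If all weights equal one, then $\operatorname{xc}(\mathscr P(T,r))=O(nr)$.*

*(2) For every $\kappa\ge1$ there is $\eta>0$ such that, whenever $r\le n^\kappa$ and $d\ge4$, some weighted $n$-vertex tree of height at most $d$ satisfies*
$$\operatorname{xc}(\mathscr P(T,r))\ge\eta\, nr\min\{d,\log r\}.$$

*(3) If $r<n/3$, some $n$-vertex tree with unit weights and maximum degree at most three satisfies $\operatorname{xc}(\mathscr P(T,r))=\Omega(nr)$.*

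TDP places no upper bounds on $\mathbf y$, so we note that the theorem also holds for the dominant $\mathscr P^+=\mathscr P+\mathbb R^E_+$. Supersets of feasible sets are feasible, so $\mathscr P=\mathscr P^+\cap\{\mathbf y\le\mathbf 1\}$. The two extension complexities thus differ by at most $n-1$. Also, $\operatorname{xc}(\mathscr P^+)\ge n-1$ because $\mathscr P^+$ is pointed and has dimension $n-1$. Hence $\operatorname{xc}(\mathscr P^+)\ge\operatorname{xc}(\mathscr P)/2$.

Our lower bounds use the following object. A *certificate with constant $C$* for a weighted tree $T_0$ consists of an extreme point $\mathbf y^0$ of $\mathscr P(T_0,r)$, a set $X$ of extreme points, and a random face $F_p$ for each $p\in X$. Each $F_p$ must always contain $\mathbf y^0$ and never contain $p$. In addition,
$$\text{every nonempty }R\subseteq X\text{ has a member }p\text{ with }\Pr[F_p\cap R=\emptyset]\le C/|R|^2. \tag{1}$$
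The common point $\mathbf y^0$ makes the bound additive over copies, much as the apex does for products with a pyramid [14].

**Proposition 1.** *If $T$ contains $k$ vertex-disjoint copies of a tree $T_0$ having such a certificate, then $\operatorname{xc}(\mathscr P(T,r))\ge k|X|/(2C)$.*

*Proof.* For $\ell\in[k]$ and $p\in X$, let $(\ell,p)$ be the extreme point of $\mathscr P(T,r)$ that agrees with $p$ on copy $\ell$, agrees with $\mathbf y^0$ on the other copies, and cuts all remaining edges. Assign to it the face of points whose restriction to copy $\ell$ lies in $F_p$. This face is nonempty, avoids $(\ell,p)$, and contains every $(\ell',p')$ with $\ell'\ne\ell$. Consequently, (1) holds for the set $X'$ of these $k|X|$ points. We again denote its members by $p$ and their faces by $F_p$.

Consider an extension with $m$ inequalities, and fix a preimage of each point of $X'$. Let $R_j\subseteq X'$ consist of the points whose preimage satisfies inequality $j$ strictly. The preimage of $F_p$ is a nonempty face of the extension, so it is obtained by making some inequalities tight. One of them is strict at the preimage of $p$. Thus, for every outcome, some $j$ satisfies $p\in R_j$ and $F_p\cap R_j=\emptyset$. It follows that
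$$|X'|\le\sum_{j=1}^m\sum_{p\in R_j}\Pr[F_p\cap R_j=\emptyset].$$
Remove the members of $R_j$ one at a time, always choosing the one that (1) supplies for the remaining set. A point removed when $i$ points remain contributes at most $C/i^2$. Each inner sum is therefore at most $2C$. □

## 3 Smaller Formulations from Dynamic Programming

A *$(\min,+)$ program* of length $N$ is a sequence $z_1,\dots,z_N$ in which each term is zero, a cost $c_e$, or the sum or minimum of two earlier terms. The following conversion is standard [9, 10].

**Proposition 2.** *If a $(\min,+)$ program satisfies $z_N=\min\{\mathbf c^\top\mathbf y\mid\mathbf y\in\mathscr P(T,r)\}$ for all $\mathbf c\in\mathbb R^E$, then $\operatorname{xc}(\mathscr P(T,r))\le2N$.*

*Proof.* Replace each definition by an upper bound on the term, using two inequalities for a minimum. This gives a system $A\mathbf z\le B\mathbf c$ with at most $2N$ rows. By monotonicity, the maximum of $z_N$ over this system is the value of the program. By duality, it equals the minimum of $\mathbf c^\top\mathbf y$ over
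$$\{B^\top\boldsymbol\lambda\mid A^\top\boldsymbol\lambda=\mathbf e_N,\ \boldsymbol\lambda\ge\mathbf 0\}.$$
Since this holds for all $\mathbf c$, that polyhedron is $\mathscr P(T,r)$. □

*Proof of Theorem 1(1).* Root $T$ so that its height is at most $d$, and let $n_i$ be the number of vertices in the subtree of $i$. We use tables indexed by $0,\dots,r$. The positions of their infinite entries do not depend on $\mathbf c$, so those entries can be omitted from the program.

Let $f_i(o)$ be the least cost of a feasible set in the subtree of $i$ for which the cluster of $i$ weighs $o$. For a child $j$ of $i$, put $m_j=c_{ij}+\min_o f_j(o)$. *Absorbing* $j$ transforms a table $g$ into
$$(A_jg)(o)=\min\Big\{g(o)+m_j,\ \min_{1\le q\le o}\{g(o-q)+f_j(q)\}\Big\}. \tag{2}$$
We obtain $f_i$ by absorbing the children of $i$ into the table whose only finite entry is a zero at index $w_i$.

Let $j_1,\dots,j_k$ be the children of $j$. Let $\sigma_j$ shift a table up by $w_j$, discarding indices above $r$. Associativity of $(\min,+)$-convolution gives the left-right recursion
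$$A_jg=\min\{g+m_j,\ A_{j_k}\cdots A_{j_1}\sigma_jg\}. \tag{3}$$
Working from the leaves upward, we can therefore absorb $j$ in $O(r^2)$ operations by (2), or in $O(rn_j)$ operations by unrolling (3).

At each vertex, absorb first a child with the largest subtree. This takes $O(r)$ operations by (2), since the current table has one finite entry. Call the other children *light*. The total length is
$$O\Big(nr+r\sum_{j\text{ light}}\min\{n_j,r\}\Big).$$
The sum is at most $nd$. To bound it in terms of $r$, note that the sizes of nested light subtrees at least double. Each vertex thus lies in at most $1+\log r$ light subtrees with $n_j\le r$. The vertices with $n_j>r$ form a rooted subtree with at most $n/r$ leaves. Following first children from distinct light vertices of this subtree leads to distinct leaves of it, so it has at most $n/r$ light vertices. The sum is hence at most $n(2+\log r)$.

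For unit weights, always use (2). If $a$ vertices have been merged into the current table, absorbing $j$ costs $O(\min\{a,r\}\min\{n_j,r\})$. The two vertex sets are consecutive intervals in preorder. Charge the cost to the pairs formed by one of the last $\min\{a,r\}$ vertices of the first interval and one of the first $\min\{n_j,r\}$ vertices of the second. Each pair is charged at most once, and its members are fewer than $2r$ positions apart. The total is $O(nr)$. Proposition 2 completes the proof. □

## 4 Random Labelings of the Integers

The extreme points in our certificates will be solutions of an equation $x_1+\dots+x_s=\text{constant}$. A face can be obtained by restricting each coordinate separately. We want restrictions that retain a solution from any given large set with high probability, while limiting the ways in which retained coordinates combine into further solutions. Throughout this section, $s\ge3$ is fixed and all constants depend only on $s$.

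### 4.1 An Equidistribution Lemma

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\|\cdot\|$ denote the distance to zero in $\mathbb T$. Put
$$\varepsilon=\frac1{s2^{s+2}},\qquad \Theta=(\varepsilon\mathbb Z/\mathbb Z)^s .$$
For $\theta\in\Theta$, define the open box $\mathcal B_\theta=\{x\in\mathbb T^s\mid\|x_i-\theta_i\|<\varepsilon\text{ for all }i\}$. The image in $\mathbb T^s$ of a subspace $W\subseteq\mathbb R^s$ is denoted $\overline W$.

**Lemma 1.** *There are constants $\mu\in(0,1)$ and $C_1$ with the following property. For every finite nonempty $R\subseteq\mathbb Z^s$, there are a subset $R'\subseteq R$ of size $N\ge|R|^{2^{-s}}$ and a linear subspace $W\supseteq R'-R'$ such that:*

*(a) for each $I\subseteq[s]$, the form $v\mapsto v(I)$ either vanishes on $W$ or takes no value more than $\sqrt N$ times on $R'$;*

*(b) if $p\in R'$, $\emptyset\ne U\subseteq R'-p$, and $\mathcal B_\theta$ meets $\overline W$, then a uniform $\alpha\in\mathbb T$ satisfies*
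$$\Pr\big[\,|\{v\in U\mid\alpha v\in\mathcal B_\theta\}|<\mu|U|\,\big]\le C_1\sqrt N/|U|.$$

*Proof.* We first make some choices that do not depend on $R$. Let $W$ be a rational subspace, so that $\overline W$ is a compact group. For each box $\mathcal B_\theta$ meeting $\overline W$, take a continuous $\varphi:\mathbb T^s\to[0,1]$ that is positive exactly on that box. Write its Haar mean over $\overline W$ as $4\mu'>0$. By uniform approximation, there is a real trigonometric polynomial
$$\rho(x)=\sum_\xi\rho_\xi\exp(2\pi\mathrm i\,\xi\cdot x),\qquad \varphi-2\mu'\le\rho\le\varphi .$$
Terms with $\xi\perp W$ are constant on $\overline W$, and the others have mean zero there. Hence $\sum_{\xi\perp W}\rho_\xi\ge2\mu'$. Let $\Xi(W)$ be the finite set of vectors $\xi\not\perp W$ that belong to $\{0,1\}^s$ or occur as a frequency of one of these polynomials.

Now start with $R'=R$ and $W=\mathbb R^s$. Whenever some $\xi\in\Xi(W)$ has $\xi\cdot q$ constant on more than $\sqrt{|R'|}$ points $q\in R'$, replace $R'$ by those points and $W$ by $W\cap\xi^\perp$. The dimension drops each time, so there are at most $s$ steps. This gives the size bound and (a). Each step has finitely many options, so only finitely many subspaces can arise over all sets $R$.

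For (b), the fraction of $v\in U$ with $\alpha v\in\mathcal B_\theta$ is at least the average of $\rho(\alpha v)$. This average is at least $2\mu'-Y$, where
$$Y=\sum_{\xi\not\perp W}|\rho_\xi|\,\Big|\frac1{|U|}\sum_{v\in U}\exp(2\pi\mathrm i\,\alpha\,\xi\cdot v)\Big|.$$
The mean square of each inner average equals the fraction of pairs $(v,v')\in U^2$ with $\xi\cdot v=\xi\cdot v'$. By the stopping rule, this fraction is at most $\sqrt N/|U|$. The inequalities of Minkowski and Markov give
$$\Pr[Y>\mu']\le\Big(\sum_\xi|\rho_\xi|/\mu'\Big)^2\frac{\sqrt N}{|U|}.$$
Choose $\mu$ and $C_1$ to cover the finitely many pairs $(W,\theta)$ that can arise. □

### 4.2 The Labeling Theorem

The *shape* of a nonzero vector $v\in\mathbb Z^s$ with $v([s])=0$ is the family
$$Z(v)=\{I\subseteq[s]\mid v(I)=0\}.$$
The *support* of a shape $Z$ is $\operatorname{supp}Z=\{i\mid\{i\}\notin Z\}$, which is the support of any vector of that shape. A *label* is a pair $(Z,j)$ consisting of a shape and a *tag* $j\in\{0,\dots,s\}$.

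**Theorem 2.** *There are a constant $C$ and random partial functions $\chi_1,\dots,\chi_s$ from $\mathbb Z\setminus\{0\}$ to the labels, where $\chi_i$ uses only shapes whose support contains $i$, such that:*

*(a) For every outcome, the following holds. If $v\in\mathbb Z^s$ has $v([s])=0$ and $\chi_i(v_i)$ is defined whenever $v_i\ne0$, then every label $(Z,j)$ satisfies*
$$\{i\mid\chi_i(v_i)=(Z,j)\}\in Z.$$

*(b) Every finite nonempty set $R\subseteq\mathbb Z^s$ of vectors with a common coordinate sum has a nonempty subset $R'$ with the following property. For each $p\in R'$ and each map $j:R'\to\{0,\dots,s\}$, with probability at least $1-C/|R|^2$ there is $q\in R'\setminus\{p\}$ such that*
$$\chi_i(q_i-p_i)=(Z(q-p),\,j(q))\quad\text{whenever }q_i\ne p_i. \tag{4}$$

*Proof.* A *mark* is a triple $m=(Z,j,\theta)$, where $(Z,j)$ is a label and $\theta\in\Theta$ satisfies
$$\|\theta(I)\|>s\varepsilon\quad\text{for all }I\notin Z. \tag{5}$$
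There are finitely many marks. Put $b=2^{s+2}$. Each mark owns $sb+1$ *tests*, and each test draws an independent uniform $\alpha\in\mathbb T$. Let $\nu$ be the total number of tests. The *target* of the mark $(Z,j,\theta)$ is $\theta$ in its own tests and $\mathbf 0$ in all other tests.

For $i\in\operatorname{supp}Z$, a nonzero integer $x$ *passes* a test for $m$ at $i$ if $\alpha x$ is at distance less than $\varepsilon$ from coordinate $i$ of the target of $m$. It *carries* $m$ at $i$ if it passes all but at most $b$ tests. In that case, set $\chi_i(x)=(Z,j)$.

This is well defined. If $x$ carried both $m=(Z,j,\theta)$ and another mark at $i$, it would pass some test owned by $m$ for both marks. Then $\|\theta_i\|<2\varepsilon$, contrary to (5).

(a) Fix a mark $m=(Z,j,\theta)$, and let $I$ be the set of coordinates of $v$ that carry it. Each nonzero coordinate fails at most $b$ tests for its own mark, so some test owned by $m$ is passed by all of them. In this test, $\alpha v_i$ is within $\varepsilon$ of $\theta_i$ for $i\in I$, and within $\varepsilon$ of zero otherwise. Since $v([s])=0$, we get $\|\theta(I)\|\le s\varepsilon$. Thus $I\in Z$ by (5). A shape is closed under disjoint unions, so taking the union over all marks with label $(Z,j)$ proves (a).

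(b) Take $R'$, $N$, and $W$ from Lemma 1. If $N<4^{s+1}$, then $|R|$ is bounded and the claim is vacuous for large $C$. Assume $N\ge4^{s+1}$, and fix $p$ and the tags.

Call $q\in R'$ *generic* if $(q-p)(I)\ne0$ for every $I$ whose form does not vanish on $W$. By Lemma 1(a), at most $2^s\sqrt N\le N/2$ points are not generic. Since $W\ne\{\mathbf 0\}$, generic points differ from $p$, and their differences $q-p$ have a common shape $Z$. Let $j$ be the most frequent tag among them, and put
$$U=\{q-p\mid q\text{ is generic and }j(q)=j\}.$$
Then $|U|\ge N/(2s+2)$.

Take any $v\in U$. For $I\notin Z$, the numbers $\tau\in[0,1)$ with $\|\tau v(I)\|\le2s\varepsilon$ have measure $4s\varepsilon=2^{-s}$. There are fewer than $2^s$ such sets $I$, so some $\tau$ avoids all these events. Round each coordinate of $\tau v$ to a nearest multiple of $\varepsilon$, obtaining $\theta\in\Theta$. Then (5) holds, and $m=(Z,j,\theta)$ is a mark. Both $\mathcal B_\theta$ and $\mathcal B_{\mathbf 0}$ meet $\overline W$, since they contain $\tau v$ and $\mathbf 0$, respectively. None of these choices depends on the tests.

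Reveal the tests one at a time. At each test, retain the members $v'$ of the current set $U$ for which $\alpha v'$ lies in the box around the target of $m$. If they number fewer than $\mu|U|$, instead declare the test *lost* and leave $U$ unchanged. The set $U$ always has at least $\mu^\nu N/(2s+2)$ members. By Lemma 1(b), conditionally on the past, a test is lost with probability at most $C_2/\sqrt N$ for a constant $C_2$. The probability of losing at least $b$ tests is therefore at most
$$2^\nu C_2^{\,b}N^{-b/2}\le 2^\nu C_2^{\,b}|R|^{-2}.$$
Otherwise, take any member $q-p$ of the final, nonempty set. Each of its nonzero coordinates carries $m$, which gives (4). □

## 5 Lower Bounds for Tree Partitioning

For the weighted construction, fix an integer $t\ge2$ and put $s=2t+1$. Constants in Sections 5.1–5.4 may depend on $t$. Let $h$ and $L$ be positive integers, and set
$$G=s^h,\qquad M=s2^{s+1}L^t.$$
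We assume throughout that $2G^s\le L$.

### 5.1 Items, Lines, and Solutions

The *skeleton* is the complete $s$-ary tree of height $h$. Its nodes are the words over $[s]$ of length at most $h$. The *type* of a leaf is the sum of its letters modulo $s$, represented in $[s]$.

A *line* is a set of $s$ leaves that agree in all positions but one. There are $hG/s$ lines, and each has one leaf of every type. Any two leaves of a line have the same lowest common ancestor, called the *apex* of the line. Distinct lines with the same apex are disjoint.

Attach $L$ new vertices, called *items*, to each skeleton leaf. Items inherit the type of their leaf, and each item $a$ receives an integer *offset* $x_a\in[-M,M]$. A *solution* is a tuple $q=(q_1,\dots,q_s)$ of items, with $q_i$ of type $i$, whose offsets sum to zero. We write $x(q)$ for its vector of offsets. If its items are attached to the leaves of a line, we say that $q$ *lies on* that line and has the same apex.

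A shape is *regular* if its support is partitioned into one or two *blocks*, each of size at least $t$, such that the members of the shape contained in its support are exactly the unions of blocks.

**Lemma 2.** *There are offsets and a set $X$ of $\Omega(hGL^{t+1})$ solutions, each lying on a line, such that for distinct $p,q\in X$ the vector $v=x(q)-x(p)$ satisfies:*

*(a) $v_i=0$ only if $q_i=p_i$;*

*(b) $Z(v)$ is regular;*

*(c) if $p$ and $q$ have the same apex, then $Z(v)$ has a block of size greater than $t$.*

*Proof.* Choose the offsets independently and uniformly, and put $\beta=2M+1$. Fix one of the $(hG/s)L^s$ tuples $p$ having one item at each leaf of a line. Its offset sum has a symmetric unimodal distribution on at most $s\beta$ integers. Hence $p$ is a solution with probability at least $1/(s\beta)$.

Call $p$ *bad* if it is a solution and one of the following holds. Here $q_i$ always has type $i$, and $v_i=x_{q_i}-x_{p_i}$.

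1. There are a set $I$ with $1\le|I|<t$ and items $q_i\ne p_i$, for $i\in I$, with $v(I)=0$.
2. The same holds with $|I|=t$ and each $q_i$ attached to the same leaf as $p_i$.
3. For some solution $q$, the set $J=\{i\mid q_i\ne p_i\}$ has nonempty proper subsets $I,I'$ with $I'\notin\{I,J\setminus I\}$ and $v(I)=v(I')=0$.

Any $k$ linearly independent equations in the offsets hold together with probability at most $\beta^{-k}$. Counting the equation for $p$, the first two cases impose two independent equations. The third imposes four, because the incidence vectors of $I,I',J$ are independent and the items $q_i$, $i\in J$, do not occur in $p$. Using $\beta>s2^{s+2}L^t$, $2G^s\le L$, and $t\ge2$, we obtain
$$\Pr[p\text{ is bad}]\le\frac1\beta\left(\frac{2^s(GL)^{t-1}}\beta+\frac{2^sL^t}\beta+\frac{4^s(GL)^s}{\beta^3}\right)\le\frac1\beta\left(\frac1{8s}+\frac1{4s}+\frac1{8s}\right).$$
Some choice of offsets thus leaves at least $(hG/s)L^s/(2s\beta)=\Omega(hGL^{t+1})$ solutions on lines that are not bad. Let $X$ be this set.

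Excluding case 1 gives (a), and shows that every nonempty zero-sum subset of the support has size at least $t$. Excluding case 3 leaves at most one split of the support into two such sets, which gives (b). If $p$ and $q$ lie on the same line, excluding case 2 gives (c). If they lie on different lines with the same apex, then $v$ has $2t+1$ nonzero coordinates in at most two blocks, which again gives (c). □

### 5.2 The Weighted Tree

Put $K=(s+1)M$, $\gamma_i=(s+1)^s+(s+1)^{i-1}$, and $D=K\sum_{i=1}^s\gamma_i$. Thus $D$ is a constant multiple of $L^t$. Give each item $a$ of type $i$ the weight $K\gamma_i+x_a$.

A set of items weighs exactly $D$ if and only if it forms a solution. Indeed, each item weighs more than $K(s+1)^s$ and $D<K(s+1)^{s+1}$, so a set of weight $D$ has at most $s$ items. Its offset sum is a multiple of $K$ of absolute value at most $sM<K$, and is therefore zero. Comparing digits in base $s+1$ then shows that it has one item of each type. The converse is immediate.

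Assume $r\ge5D$. Give every skeleton node weight one, and let $n_u$ count the skeleton nodes in the subtree of $u$. Attach to each internal skeleton node $u$ a *ballast* vertex $u^*$ of weight $r-D-n_u$. Since $n_u<2G\le D$, this weight lies strictly between $r/2$ and $r$.

Let $H$ be the tree formed by the skeleton, the items, and the ballasts. Let $\mathscr S$ be the convex hull of the incidence vectors $\mathbf z\in\{0,1\}^{V(H)\cup E(H)}$ of the nonempty connected subgraphs of $H$ with weight at most $r$. For an internal skeleton node $u$ and a solution $q$ whose items lie below $u$, let $\langle u,q\rangle$ be the subgraph formed by the skeleton subtree of $u$, the ballast $u^*$, and the items of $q$. Its weight is $r$.

**Lemma 3.** *The subgraphs $\langle u,q\rangle$ are exactly the extreme points of a face $\Pi$ of $\mathscr S$.*

*Proof.* We successively make the following inequalities tight. Each is valid on the face obtained so far.

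First, $\sum_iw_iz_i\le r$. Second, $\sum_uz_{u^*}\le1$, which holds because two ballasts weigh more than $r$. The remaining subgraphs have weight $r$ and contain exactly one ballast $u^*$, so they also contain $u$.

Third, $z_e\le z_i$ for each skeleton edge $e$ from a node $i$ to one of its children. When these are tight, the skeleton part of the subgraph is the entire skeleton subtree of some node $u'$, which is $u$ or an ancestor of $u$.

Fourth, $\sum_{i\text{ in the skeleton}}z_i\ge\sum_un_uz_{u^*}$. This reads $n_{u'}\ge n_u$, and is tight exactly when $u'=u$. The items then weigh $D$ and hence form a solution. Conversely, every $\langle u,q\rangle$ makes all these inequalities tight. □

Obtain $T_0$ from $H$ by attaching to each vertex $i$ a new leaf $i'$ of weight $r-w_i\ge1$. This tree has height at most $h+2$ and at most $2(3G+GL)\le4GL$ vertices. We change coordinates on $\mathscr P(T_0,r)$ by setting
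$$z_i=y_{ii'}\quad(i\in V(H)),\qquad z_e=1-y_e\quad(e\in E(H)).$$
Let $\mathbf y^0$ be the point with $\mathbf z=\mathbf 0$.

**Lemma 4.** *In these coordinates, $\mathbf y^0$ and all extreme points of $\mathscr S$ are extreme points of $\mathscr P(T_0,r)$. Every face of $\mathscr S$ is the intersection of $\mathscr S$ with a face of $\mathscr P(T_0,r)$ containing $\mathbf y^0$.*

*Proof.* The pair $\{i,i'\}$ weighs $r$, so a feasible set that leaves an edge $\{i,j\}$ of $H$ uncut must cut $\{i,i'\}$ and $\{j,j'\}$. Feasible sets therefore correspond exactly to the subgraphs of $H$, possibly empty, whose components weigh at most $r$. This proves the first assertion.

All points of $\mathscr S$ satisfy $\sum_iz_i-\sum_ez_e=1$. Hence each face of $\mathscr S$, including the empty face, is defined by a homogeneous valid inequality $\phi(\mathbf z)\ge0$. Summing over components shows that this inequality is valid for $\mathscr P(T_0,r)$. It is tight at $\mathbf y^0$. □

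### 5.3 A Certificate Covering All Levels

Identify each solution $p\in X$ of apex $u$ with the extreme point $\langle u,p\rangle$. The next proposition treats all $h$ levels with a single constant, and this is what produces the logarithmic factor. The tags distinguish solutions that share the apex of $p$ from those that do not.

**Proposition 3.** *The tree $T_0$ has a certificate with point set $X$ and the constant $C$ of Theorem 2.*

*Proof.* By Lemmas 3 and 4, it suffices to construct random faces $F_p$ of $\Pi$ that avoid $p$ and satisfy (1). Call a label $(Z,j)$ *admissible* if $Z$ is regular and either $j=0$ or $|\operatorname{supp}Z|\ge2t$. Assign values to the blocks of an admissible label as follows:

- If $j=0$, a block of size greater than $t$ has value 1, and a block of size $t$ has value 0.
- If $j\ge1$, a sole block has value 2, and each of two blocks has value 1.

Draw the functions $\chi_i$, and fix $p\in X$ with apex $u$. We *keep* each item $p_i$ and give it the coefficient $\psi_{p_i}=0$. We keep another item $a$ of type $i$ if both of the following hold:

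(i) $\chi_i(x_a-x_{p_i})$ is defined and is an admissible label $(Z,j)$;

(ii) if $a$ lies below $u$, then $j\in\{0,i\}$.

Its coefficient $\psi_a$ is the value of the block containing $i$, divided by the size of that block. Let $\Pi_p$ be the face of $\Pi$ on which $z_a=0$ for all items that are not kept.

**Claim 1.** *The following inequality is valid for $\Pi_p$:*
$$z_{u^*}+\sum_{a\text{ kept}}\psi_az_a\le2. \tag{6}$$

*Proof.* Let $\langle u',q\rangle\in\Pi_p$ and $v=x(q)-x(p)$. Every coordinate with $q_i\ne p_i$ has an admissible label, and the other coordinates of $v$ are zero. By Theorem 2(a), the coordinates bearing a given label form a union of blocks of that label. The support of $v$ is thus partitioned into whole blocks, and $\sum_i\psi_{q_i}$ is the sum of their values.

There are at most two blocks, because $3t>s$. A block of value 2 has at least $2t$ coordinates and leaves no room for another. The sum is therefore at most 2, which proves (6) when $u'\ne u$.

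Suppose $u'=u$, so that all items of $q$ lie below $u$. A block with tag $j\ge1$ would contain a coordinate $i\ne j$, because $t\ge2$. This contradicts (ii), so all tags are zero. At most one block has more than $t$ coordinates, and hence the sum is at most 1. ■

Let $F_p$ be the face of $\Pi_p$ on which (6) is tight. The left-hand side equals 1 at $p$, so $p\notin F_p$.

To verify (1), let $R\subseteq X$ be nonempty. By Lemma 2(a), its members have distinct offset vectors. Apply Theorem 2(b) to these vectors, and let $R'\subseteq R$ be the corresponding subset. Choose $p\in R'$ whose apex $u$ is deepest.

Give tag 0 to every $q\in R'$ with apex $u$. Any other $q\in R'$ has at most one item below $u$. Indeed, if it had two, its apex would be their lowest common ancestor and hence a proper descendant of $u$, contrary to the choice of $p$. Let the tag of $q$ be the type of its item below $u$, or 1 if there is no such item.

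With probability at least $1-C/|R|^2$, some $q\in R'\setminus\{p\}$ has every nonzero coordinate of $v=x(q)-x(p)$ labeled $(Z(v),j(q))$. The shape $Z(v)$ is regular by Lemma 2(b). We show that $q\in F_p$.

If $q$ has apex $u$, its label is admissible and all its items are kept. Their coefficients sum to 1 by Lemma 2(c), and $z_{u^*}=1$. Thus (6) is tight.

Otherwise, $q$ shares at most one item with $p$, since all items of $p$ lie below $u$. By Lemma 2(a), the support of $v$ has size at least $2t$, so the label is admissible. The choice of tag ensures (ii). All items of $q$ are kept, their coefficients sum to 2, and $z_{u^*}=0$. Again (6) is tight. □

### 5.4 General Weights

*Proof of Theorem 1(2).* Put $t=\lceil2\kappa\rceil$. If $r$ is below a constant depending on $\kappa$, take a star with unit weights. Its polytope has dimension $n-1$, because $E$ and all sets $E\setminus\{e\}$ are feasible. Its extension complexity is thus at least $n-1$, which suffices.

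Otherwise, let $L$ be the largest integer for which $5D\le r$, and set
$$h=\min\Big\{d-3,\ \Big\lfloor\tfrac1s\log_s(L/2)\Big\rfloor\Big\}.$$
For sufficiently large $r$, we have $h\ge1$, $2G^s\le L$, $L^t=\Theta(r)$, and $h=\Theta(\min\{d,\log r\})$. Moreover,
$$4GL\le L^2\le r^{2/t}\le n.$$

Take $k=\lfloor n/(4GL)\rfloor\ge n/(8GL)$ copies of $T_0$. Join the root of the first copy to the roots of the others, and attach leaves of weight one to it until there are $n$ vertices. The resulting tree has height at most $h+3\le d$. Lemma 2 and Propositions 1 and 3 give
$$\operatorname{xc}(\mathscr P(T,r))\ge\frac{k|X|}{2C}=\Omega\Big(\frac n{GL}\cdot hGL^{t+1}\Big)=\Omega(nr\min\{d,\log r\}).\qquad\square$$

### 5.5 Unit Weights

*Proof of Theorem 1(3).* For bounded $r$, a path and the dimension bound suffice. Otherwise, let $T_0$ consist of a center and three paths, or *legs*, of $r$ vertices each. Every feasible set cuts each leg. Pass to the face on which each leg is cut exactly once. On this face, the size of the central cluster is a linear function bounded by $r$. Pass further to the face on which that size equals $r$.

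The extreme points of this face correspond to the nonnegative integer triples $(a_1,a_2,a_3)$ with sum $r-1$. Here $a_i$ counts the vertices of leg $i$ that stay with the center, and each *position* $a_i$ has its own edge variable. Let $\mathbf y^0$ be the triple $(r-1,0,0)$. Let $X$ consist of the triples whose entries are all less than $(r-1)/2$. Their entries are positive, and $|X|=\Omega(r^2)$.

Apply Theorem 2 with $s=3$, and fix $p\in X$. Keep the positions used by $p$ or $\mathbf y^0$. Give them coefficient 0, except that position $r-1$ of the first leg has coefficient 1. Also keep position $a$ of leg $i$ if $0<a<(r-1)/2$ and $\chi_i(a-p_i)$ is defined. If its label has shape $Z$, give it coefficient $1/|\operatorname{supp}Z|$. Restrict to the face on which the variables of all other positions are zero.

Every triple in this face other than $\mathbf y^0$ has all entries below $(r-1)/2$, so it belongs to $X$. Consider such a triple $q\ne p$. For $s=3$, the support of a shape has two or three elements, and no nonempty proper subset of it belongs to the shape. By Theorem 2(a), exactly one label occurs in $q-p$, and it occurs on the whole support of its shape. The coefficients of $q$ therefore sum to 1. The sum is also 1 at $\mathbf y^0$, and it is 0 at $p$.

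Hence the kept triples other than $p$ span a face $F_p$ containing $\mathbf y^0$. Theorem 2(b), with all tags zero, gives (1). Finally, connect $\lfloor n/(3r+1)\rfloor$ copies of $T_0$ in a chain through the ends of their legs, and append the remaining vertices as a path at a free end. The maximum degree is three, and Proposition 1 gives the bound $\Omega(nr)$. □

## 6 Conclusions

For polynomially bounded capacities, exact linear formulations of tree partitioning have worst-case size $\Theta(nr\log r)$. A formulation of this size can replace TDP, and no other choice of auxiliary variables improves the order. By Proposition 2, the same lower bound holds for every $(\min,+)$ program that solves the problem for all cost vectors. The logarithm that arises from heavy paths is thus forced by the polytope. It is absent for unit weights, where the answer is $\Theta(nr)$ for $2\le r<n/3$.

The constants in the lower bounds are very small, and the one in Theorem 1(2) deteriorates with $\kappa$. Some restriction on $r$ is necessary, since $\mathscr P(T,r)$ has at most $2^{n-1}$ extreme points. We have not determined the order for superpolynomial capacities, and our lower bounds do not cover approximate or semidefinite formulations.
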